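\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\QE}{\mathsf{QE}}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vbeta}{\boldsymbol\beta}
\newcommand{\vt}{\vartheta}

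\begin{document}

\title[Heterogeneous Distribution Regression on the Whole Line]{Dynamic Heterogeneous Distribution Regression with Unrestricted Intercepts: Counterfactual and Stationary Distributions on the Whole Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fern\'andez-Val, Gao, Liao and Vella obtain Gaussian limits and bootstrap validity for predicted distributions in a dynamic distribution regression with unit-specific coefficients, when $N=o(T^2)$. Their theory needs every unit to cross every threshold regularly, and it covers stationary distributions only for outcomes with finite support. We remove both restrictions with a new estimator. Assume a link with logistic-type tails, bounded covariates and slopes, and a condition on within-unit covariate variation. Then the root-$N$ Gaussian approximation and the cross-sectional bootstrap are valid on the whole real line, for unrestricted intercepts and outcomes of any type, if $N=o(T^2)$ and $\log T=o(\sqrt N)$. This covers stationary distributions and distributions under counterfactual covariates, the latter with a mixing condition at late dates. In this model no estimator can relax $N=o(T^2)$. Under overlap and a density condition instead, the conclusions hold for time-averaged counterfactuals with any known link and $d$ entirely unrestricted coefficients. The growth condition is then $Nd^2\log^2T=o(T^2)$, which is sharp up to the logarithm.
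\end{abstract}

\maketitle

\section{Introduction}

Distribution regression describes a conditional distribution through one binary response model for each threshold $y$. Fern\'andez-Val, Gao, Liao and Vella \cite{FGLV} (FGLV) study it in a dynamic panel of $N$ units and $T$ periods, in which each unit has its own coefficient function. Their Theorems 5.2--5.4 give Gaussian limits and bootstrap bands for predicted distributions and quantile effects when $N=o(T^2)$.

Two restrictions limit these theorems. First, Assumption 5.4 of FGLV bounds the information of every unit away from zero at every threshold considered. Their proofs accordingly work on the event that each unit is observed on both sides of each threshold. This excludes the tails of the distribution. Under strong heterogeneity it also excludes the center, since some workers never earn less than the median. Second, stationary distributions are covered only when the outcome has finite support. Section 2.5 of FGLV sets continuous outcomes aside because of the discretization error.

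The two restrictions are connected. The stationary distribution at one point depends on the transition law at all thresholds, including those that a unit almost never reaches. We construct unit-level estimators whose bias is small uniformly over the coefficient values, even where the maximum likelihood estimator usually fails to exist. This removes both restrictions.

\subsection{The main results}

Suppose that the link has logistic-type tails, that covariates and slopes are bounded, and that the covariates vary enough within units to reach the values of interest (Assumption \ref{as:E}). The intercepts are unrestricted and may be infinite. The outcome may be continuous, discrete or mixed. Our estimators of the counterfactual and stationary distributions are then within
\[
O_P\left(\frac1T+\frac{\log(NT)}N\right),
\]
uniformly over $y\in\R$, of infeasible estimators that know every coefficient. When $N=o(T^2)$ and $\log T=o(\sqrt N)$, this yields Gaussian approximations and bootstrap validity on the whole line. Under the usual density conditions it also yields expansions for quantile effects, including stationary ones. Feedback from outcomes to covariates is left unmodeled and may be nonstationary. Mixing is needed only for counterfactuals dated after $T/2$.

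Thus the growth condition of FGLV suffices in a model that they exclude. We show that in this model it is also necessary, for every estimator.

A second result allows any known link, unbounded covariates, and $d$ coefficients with no bound on any of them. It concerns time-averaged counterfactuals and assumes overlap and a mild density condition (Assumption \ref{as:O}). The term $1/T$ becomes $d\log T/T$, and we prove a lower bound of order $d/T$.

Our assumptions do not contain those of FGLV. We also do not treat their projection coefficients, or the counterfactuals built from them. Remark \ref{rem:scope} gives the comparison.

\subsection{Relationship with existing literature}

The model and the targets are those of FGLV, who build on \cite{CFM}. The cross-sectional bootstrap is used in the same way in FGLV and \cite{OY}.

Recent work removes incidental parameter bias to high order \cite{DW,BJW,BJNW}. The closest paper is Beyhum, Dhaene, Pakel and Weidner \cite{BDPW}. They obtain exponentially small bias for average effects under regularity conditions, also in cases where the unit effects cannot be estimated consistently. They use an $L^1$ measure of covariate variation, as we do. Their outcomes have finite support, feedback to covariates is excluded, and their random coefficient example has a compact parameter space. Theorem \ref{th:lower} shows that such rates are unavailable once intercepts are unrestricted. Exact moment conditions under feedback are characterized in \cite{BDG}, where they are shown not to exist in some binary choice models. We know of no earlier result for this model on the whole line, or for its stationary distribution with a continuous outcome.

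The estimator combines several known ideas. Predictable weights are used to debias adaptively collected data in \cite{DMST,KDLMW}. Weights that balance a class of regression errors appear in \cite{HW}. We choose the weights with the hyperbolic cosine potential of online balancing \cite{Sp,CL}. We merge this potential with the square-root likelihood of \cite{WH,Zh}, and avoid a logarithmic loss by comparing prior masses, as in \cite{GGV}. The integration by parts used for stationary distributions is a form of Siegmund duality \cite{Si}. Our first lower bound rests on units whose covariates never move, as in \cite{CFHN}. The second uses moment matching \cite{LNS,WY}.

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on the constants in the assumptions and on a tuning constant $K$. We write $\ell=\log(NT)$ and use $\|\cdot\|_\infty$ for the supremum over $y\in\R$. The bounded Lipschitz distance between laws on $\ell^\infty(\R)$ is $d_{BL}$, and $d_{BL}^*$ is its version conditional on the data. Total variation distance is $\mathsf{TV}$.

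\subsection{Outline}

The model is in Section \ref{sec:model}, the estimators in Section \ref{sec:est}, and the theorems in Section \ref{sec:theory}. Section \ref{sec:concl} concludes. The appendices contain the proofs.

\section{The model and objects of interest}\label{sec:model}

\subsection{The model}

Units $i=1,\dots,N$ are i.i.d. Unit $i$ has a filtration $(\F_{it})_{0\le t\le T+1}$ and an $\F_{i0}$-measurable coefficient function $\vbeta_i(\cdot)$. The covariate $\vx_{it}\in\R^d$ is $\F_{it}$-measurable, has first entry one, and may contain lagged outcomes. The outcome $y_{it}$ is $\F_{i,t+1}$-measurable. For a known distribution function $\Lambda$,
\begin{equation}\label{eq:model}
\Pr(y_{it}\le y\mid\F_{it})=\Lambda(-\vx_{it}'\vbeta_i(y)),\qquad y\in\R,\quad 1\le t\le T.
\end{equation}
The first entry of $\vbeta_i(y)$ is the intercept. It takes values in $[-\infty,\infty]$, so supports may differ across units. The other entries are the slopes. We fix an integer $L\ge1$, typically the number of lags.

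\subsection{Counterfactual distributions}

Let $\vh_{it}$ be an observed, $\F_{it}$-measurable counterfactual covariate with first entry one. For instance, it may be $\vx_{it}$ with lagged log income lowered by a shock. Define
\[
G_{it}(y)=\Lambda(-\vh_{it}'\vbeta_i(y)),\qquad \bar G_i=\frac1{T-L}\sum_{t=L+1}^TG_{it}.
\]
The targets are $G_t=\E G_{it}$ and $\bar G=\E\bar G_i$. For them to be meaningful, each $G_{it}$ is assumed to be a distribution function. The choice $\vh_{it}=\vx_{it}$ gives the actual distribution, and $t=T+1$ gives a forecast. Under stationarity, $\bar G=G_t$.

\subsection{Stationary distributions}

Let $\vx_{it}=(1,\varphi(y_{i,t-1}),\vv_{it}')'$, where $\varphi$ is a known continuous distribution function. For a bounded outcome, $\varphi$ may be linear on the support. Hold $\vv_{it}$ at an observed $\F_{i0}$-measurable value $\vv_i$, and put
\[
\vh_i(u)=(1,u,\vv_i')',\qquad \phi_{iy}(u)=\Lambda(-\vh_i(u)'\vbeta_i(y)),\qquad u\in[0,1].
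\]
We assume that $y\mapsto\phi_{iy}(u)$ is a distribution function for each $u$. Then $\phi_{iy}(\varphi(z))$ is the probability that a Markov chain moves from $z$ into $(-\infty,y]$. Under our assumptions this chain has a unique invariant distribution function $F_{i,\infty}$, as shown in Appendix \ref{app:cases}. The target is $F_\infty=\E F_{i,\infty}$. Different choices of $\vv_i$ give long-run counterfactuals.

\subsection{Quantile effects}

We write $(\vt_i,\vt)$ for any of $(G_{it},G_t)$, $(F_{i,\infty},F_\infty)$ and $(\bar G_i,\bar G)$. Let $q(\vt,\tau)=\inf\{y:\vt(y)\ge\tau\}$. The quantile effect between two targets is $\QE(\tau)=q(\vt^1,\tau)-q(\vt^0,\tau)$.

\section{Estimation and Inference}\label{sec:est}

\subsection{Estimation}

\subsubsection{First stage: One unit and one threshold}

We estimate a functional of the conditional probability directly, without a point estimate of $\vbeta_i(y)$.

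\begin{algo}\label{alg}
Fix $i$ and $y$. The inputs are dates $L<t_1<\dots<t_{n_0+n}$ spaced $L+1$ apart, a prior $\Pi$ on candidate functions $f:\R^d\to(0,1)$, functionals $\Psi_j(f)$ for $j>n_0$, and a constant $K$. Put $\lambda=1/(8K)$, $X_j=\vx_{it_j}$, $D_j=1\{y_{it_j}\le y\}$ and
\[
\mathcal L_j(f)=\prod_{k<j}f(X_k)^{D_k}\{1-f(X_k)\}^{1-D_k}.
\]
Start from $S_{n_0+1}=0$. For $j=n_0+1,\dots,n_0+n$:
\begin{description}
\item[Step 1] Form the probability measure on pairs $(f,s)$, $s\in\{-1,1\}$, given by
\[
\mu_j(df,s)\propto\mathcal L_j(f)^{1/2}\exp\{\lambda sS_j(f)\}\,\Pi(df).
\]
\item[Step 2] Set $w_j=K\operatorname{sgn}\Cov_{\mu_j}(s,f(X_j))$ and $m_j=\int\{\Psi_j(f)-w_jf(X_j)\}d\mu_j$.
\item[Step 3] Set $e_j(f)=\Psi_j(f)-w_jf(X_j)-m_j$ and $S_{j+1}=S_j+e_j$.
\end{description}
The output is $\widehat\Psi=n^{-1}\sum_{j>n_0}(m_j+w_jD_j)$.
\end{algo}

If $f$ were true, $m_j+w_jD_j$ would fall short of $\Psi_j(f)$ by $e_j(f)$ on average. So $S_j(f)$ records the bias accumulated under $f$. The weight $w_j$ pushes against this bias for all plausible candidates at once. It uses no information on the law of the covariates.

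\subsubsection{Second stage: Functionals}

In each case $\widehat\vt=N^{-1}\sum_i\widehat\vt_i$, with $\widehat\vt_i$ as follows.

For $G_t$ and $F_\infty$, the candidates are $f_\xi(\vx)=\Lambda(\vx'\xi)$ with $\xi=(\alpha,\gamma')'$. Under $\Pi$, $\Lambda(\alpha)$ is uniform on $(0,1)$. Independently, $\gamma$ is uniform on the ball of radius $B+1$, where $B$ bounds the slopes. Only dates that are multiples of $L+1$ are used. Let $\bar n=\lfloor T/(10L+10)\rfloor$.

\smallskip\noindent\textbf{Counterfactual distribution $G_t$.}
Run Algorithm \ref{alg} with $\Psi_j(f)=f(\vh_{it})$ and $n_0=n=\bar n$. Use dates in $(T/2+L,T]$ if $t\le T/2$, and dates before $\lfloor T/4\rfloor$ otherwise.

\smallskip\noindent\textbf{Stationary distribution $F_\infty$.}
Let $J=\lceil\log^2T\rceil$ and $n_k=\lfloor\bar n/k^2\rfloor$. Take consecutive blocks of $2n_k$ dates, in the chronological order $k=J,\dots,1$. Start from $\widehat F_{J+1}=0$. On block $k$, run Algorithm \ref{alg} at each $y$ with $n_0=n=n_k$ and
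\begin{equation}\label{eq:statfun}
\Psi_j(f)=f(\vh_i(1))-\int_0^1\widehat F_{k+1}(\varphi^{-1}(u))\,\frac{d}{du}f(\vh_i(u))\,du,
\end{equation}
where $\varphi^{-1}(u)=\sup\{z:\varphi(z)\le u\}$. Let $\widehat F_k(y)$ be the output clipped to $[-1,2]$. Set $\widehat\vt_i=\widehat F_1$.

\smallskip\noindent\textbf{Time-averaged counterfactual $\bar G$.}
Let $Q$ and $C_0$ be as in Assumption \ref{as:O}. Take a minimal $T^{-C_0-2}$-net in $L^1(Q)$ of the class consisting of all $f_\xi$, $\xi\in\R^d$, and the constants $0$ and $1$. Let $\Pi$ be uniform on the functions $T^{-1}+(1-2/T)\tilde f$, with $\tilde f$ in the net. Split $\{L+1,\dots,T\}$ into residue classes modulo $L+1$. On each class, run Algorithm \ref{alg} with $n_0=0$ and $\Psi_j(f)=f(\vh_{it_j})$. Average the outputs with weights proportional to the class sizes.

\smallskip
Each $\widehat\vt_i$ is a step function that can jump only at the observed $y_{it}$. Hence at most $T+1$ thresholds have to be processed for each unit.

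\subsection{Inference}

Draw $i_1^*,\dots,i_N^*$ with replacement from $\{1,\dots,N\}$, and let $\widehat\vt^*=N^{-1}\sum_k\widehat\vt_{i_k^*}$. Fix $a\in(0,1)$, a set $\Y\subset\R$ and a scale function $s(\cdot)$. Let $q_a$ be the conditional $(1-a)$-quantile of $\sup_{\Y}\sqrt N|\widehat\vt^*-\widehat\vt|/s$. The band is
\begin{equation}\label{eq:band}
\widehat\vt(y)\pm q_a\,s(y)/\sqrt N,\qquad y\in\Y.
\end{equation}
We consider $s=1$ and $s=\widehat\sigma$, where $\widehat\sigma^2(y)=N^{-1}\sum_i\{\widehat\vt_i(y)-\widehat\vt(y)\}^2$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

The data generating process (DGP) may change with $(N,T)$. The following two assumptions are alternatives. Each is required for all $L<t\le T$.

\begin{assumption}[Unrestricted intercepts]\label{as:E}
The dimension $d$ is fixed, and almost surely:

(i) The log-odds $g=\log\{\Lambda/(1-\Lambda)\}$ satisfies $c\le\dot g\le C$ and $|\ddot g|+|\dddot g|\le C$.

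(ii) $\|\vx_{it}\|\le C$, and the slopes in $\vbeta_i(y)$ have norm at most $B$ for all $y$.

(iii) For an $\F_{i0}$-measurable matrix $\Sigma_i$, $c\Sigma_i\preceq\E(\vx_{it}\vx_{it}'\mid\F_{i,t-L})\preceq C\Sigma_i$.

(iv) $\mathcal X_i$ is an $\F_{i0}$-measurable set of vectors with first entry one, such that
\[
|\vh'b|\le C\,\E(|\vx_{it}'b|\mid\F_{i,t-L})\qquad\text{for all }\vh\in\mathcal X_i,\ b\in\R^d.
\]
\end{assumption}

\begin{assumption}[Unrestricted coefficients]\label{as:O}
The dimension $d$ may grow, and:

(i) Almost surely, $\Pr(\vh_{it}\in\cdot\mid\F_{i,t-L})\le C\Pr(\vx_{it}\in\cdot\mid\F_{i,t-L})$.

(ii) Given $\F_{i0}$, $\vx_{it}$ has a density $p_{it}$ with respect to a known probability measure $Q$, and $\Pr\{p_{it}(\vx_{it})>T^{C_0}\}\le T^{-2}$ for a known constant $C_0$.
\end{assumption}

We consider three cases, each with a rate $b_T$.

\begin{description}
\item[Case A] $\vt=G_t$ and $b_T=1/T$. Assumption \ref{as:E} holds and $\vh_{it}\in\mathcal X_i$. If $t>T/2$, we also require
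\begin{equation}\label{eq:mix}
\E\,\mathsf{TV}\big(\Pr(\vh_{it}\in\cdot\mid\F_{i,\lfloor T/4\rfloor}),\ \Pr(\vh_{it}\in\cdot\mid\F_{i0})\big)\le C/T.
\end{equation}
\item[Case B] $\vt=F_\infty$ and $b_T=1/T$. Assumption \ref{as:E} holds and $\vh_i(0),\vh_i(1)\in\mathcal X_i$.
\item[Case C] $\vt=\bar G$ and $b_T=d\log T/T$. Assumption \ref{as:O} holds.
\end{description}

Parts (iii) and (iv) of Assumption \ref{as:E} are weaker than a conditional rank condition. If the covariates are bounded and $\E(\vx_{it}\vx_{it}'\mid\F_{i,t-L})\succeq c\,\mathrm{Id}$, they hold with $\Sigma_i=\mathrm{Id}$ and any uniformly bounded $\mathcal X_i$. In general $\Sigma_i$ may be singular.

As an example, let $\Lambda$ be logistic. Let $U_i$ be the uniform distribution function on a unit-specific subinterval of $[0,1]$ of length $1/4$, and suppose
\[
\Pr(y_{it}\le y\mid\F_{it})=\Lambda\{\Lambda^{-1}(U_i(y))-\rho_iy_{i,t-1}\},\qquad|\rho_i|\le B.
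\]
The conditional density is bounded, so the rank condition holds with $L=1$ and Case B applies. If the subintervals vary enough, no threshold is crossed by all units. The theory of FGLV then applies at no threshold.

Assumption \ref{as:O}(i) is an overlap condition, and the density ratio need not be known. Part (ii) allows polynomially large densities. For example, take an autoregression with logistic errors whose scale is bounded below, and with root in $[-1,1]$. Let its intercept, scale and initial value have bounded first moments. The assumption then holds for a fixed shift of the lagged outcome, with $Q$ built from the Cauchy law.

\subsection{Theoretical Results}

Throughout, $K$ is fixed and at least $K_0$, and $T\ge T_0$, where $K_0$ and $T_0$ depend only on the constants in the assumptions. Limits are taken as $N,T\to\infty$ and are uniform over the DGPs of the given case.

Let $\widetilde\vt=N^{-1}\sum_i\vt_i$ and $\widetilde\vt^*=N^{-1}\sum_k\vt_{i_k^*}$ be the infeasible estimators that use the true coefficients. Let $\G$ be the tight centered Gaussian process with covariance $\Cov(\vt_i(y),\vt_i(y'))$.

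\begin{theorem}[Predicted Distributions]\label{th:main}
Consider Case A, B or C.

(i) With probability at least $1-1/N$ over the data and the resampling,
\[
\|\widehat\vt-\widetilde\vt\|_\infty+\|\widehat\vt^*-\widetilde\vt^*\|_\infty\le C(b_T+\ell/N).
\]

(ii) If $Nb_T^2\to0$ and $\log T=o(\sqrt N)$, then in $\ell^\infty(\R)$,
\[
d_{BL}\big(\sqrt N(\widehat\vt-\vt),\G\big)\to0,\qquad d_{BL}^*\big(\sqrt N(\widehat\vt^*-\widehat\vt),\G\big)\to_P0.
\]
\end{theorem}

In Cases A and B, the condition $Nb_T^2\to0$ is $N=o(T^2)$. The covariance of $\G$ is that of the leading term $d_{\gamma,i}$ of FGLV. So nothing is lost to first order where both theories apply and this term is nondegenerate.

\begin{theorem}[Quantile Effects]\label{th:qe}
Let $\vt^0$ and $\vt^1$ each satisfy the conditions of Theorem \ref{th:main}(ii). Let $\mathcal T\subset(0,1)$ and $q^k_\tau=q(\vt^k,\tau)$. Suppose that, within distance $c$ of $\{q^k_\tau:\tau\in\mathcal T\}$, $\vt^k$ has a $C$-Lipschitz density $\dot\vt^k\ge c$. Put
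\[
\zeta_i(\tau)=\frac{\vt^0_i(q^0_\tau)-\tau}{\dot\vt^0(q^0_\tau)}-\frac{\vt^1_i(q^1_\tau)-\tau}{\dot\vt^1(q^1_\tau)}.
\]
Then, uniformly on $\mathcal T$, the plug-in estimator and its bootstrap version satisfy
\[
\widehat\QE-\QE=\frac1N\sum_i\zeta_i+o_P(N^{-1/2}),\qquad \widehat\QE^*-\QE=\frac1N\sum_k\zeta_{i_k^*}+o_P(N^{-1/2}).
\]
\end{theorem}

\begin{theorem}[Bootstrap Inference]\label{th:boot}
Consider Case A, B or C. The band \eqref{eq:band} covers $\vt$ on all of $\Y$ with probability tending to $1-a$ in each of the following settings.

(i) $\Y=\R$, $s=1$, $\sup_y\Var(\vt_i(y))\ge c$, and the conditions of Theorem \ref{th:main}(ii) hold.

(ii) $s=\widehat\sigma$, and $\Y$ is any nonrandom set, possibly changing with $(N,T)$, such that
\[
\frac{\ell^5/N+N\ell b_T^2}{\inf_{y\in\Y}\sigma^2(y)}\to0,\qquad\text{where }\sigma^2(y)=\Var(\widehat\vt_i(y)).
\]
\end{theorem}

By Proposition \ref{pr:unit}, $\sigma(y)$ is within $C\sqrt{b_T}$ of the standard deviation of $\vt_i(y)$. Part (ii) thus lets the degree of heterogeneity vary with $y$ and tend to zero at unknown rates, down to the stated floor. It assumes neither a limiting covariance kernel nor continuity in $y$.

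\begin{theorem}[Necessity]\label{th:lower}
Let $\Lambda$ be logistic and $L=1$. All DGPs below satisfy the conditions of their case with absolute constants.

(i) Take Case A or B with $d=3$, or Case C with any $d\ge3$, and let $T\ge4(d-2)$. There are two DGPs with the same distribution of the data, both with $\Var(\vt_i(0))\ge c$, whose values of $\vt(0)$ differ by at least $cd/T$. Hence no estimator has the Gaussian approximation of Theorem \ref{th:main}(ii) under both, unless $Nd^2=o(T^2)$.

(ii) Let $N\ge2$ and $\log^3N\le cT$. There are two DGPs in Case A, with i.i.d.\ covariates of full rank that are independent of the coefficients, such that the two laws of the sample are within $1/N$ in total variation and the values of $\vt(0)$ differ by at least $c/(T\log N)$.
\end{theorem}

Part (i) uses covariates that rarely move. Part (ii) shows that rarely crossed thresholds alone prevent any improvement of the exponent in $N=o(T^2)$.

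\begin{remark}[Other links]
Suppose that the coefficients are bounded on a set $\Y$ of thresholds, and that $\Lambda$ is three times continuously differentiable with $\dot\Lambda>0$, as in the probit model. The index then stays in a compact interval, and $\Lambda$ can be altered outside it to satisfy Assumption \ref{as:E}(i). The proof for Case A uses the model at one threshold at a time, and Proposition \ref{pr:unif} allows any $\Y$. So Theorem \ref{th:main} holds for $G_t$ on $\Y$ under the remaining conditions of Case A.
\end{remark}

\begin{remark}[What is not covered]\label{rem:scope}
FGLV allow unbounded covariates with moment conditions. Cases A and B need bounded covariates and the conditional statements in Assumption \ref{as:E}(iii)--(iv).

Two further conclusions of FGLV cannot hold in our model. One is the rate $(NT)^{-1/2}$ under near homogeneity when $N/T\to\infty$. The proof of Theorem \ref{th:lower}(i) gives a gap of order $1/T$ even when $\Var(\vt_i(0))\le T^{-2}$. The other is uniformly consistent estimation of projections of $\vbeta_i(y)$. With a binary outcome, common intercepts $\alpha$ and $\alpha+1$ give sample laws whose total variation distance tends to zero as $\alpha\to\infty$.
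\end{remark}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{as:E}, root-$N$ inference on counterfactual and stationary distributions does not require units to cross the thresholds, or outcomes to be discrete. The condition $N=o(T^2)$ is then the exact limit on the size of the cross section. Logarithmic gaps remain in Case C and in the submodel with a full-rank design. We have not studied finite-sample performance or the practical choice of $K$, and the net in Case C is computationally feasible only for small $d$.

\appendix

\section{Theory for the unit-level estimators}

The aim of this appendix is the following bound.

\begin{prop}\label{pr:unit}
In Cases A, B and C, $\|\widehat\vt_i\|_\infty\le C$. For every $y\in\R$, the error $R_i(y)=\widehat\vt_i(y)-\vt_i(y)$ satisfies
\begin{equation}\label{eq:unit}
|\E R_i(y)|+\E R_i(y)^2\le Cb_T.
\end{equation}
\end{prop}

Fix $y$, drop the index $i$, and let $f_0(\vx)=\Lambda(-\vx'\vbeta(y))$. For a run of Algorithm \ref{alg}, put $\cH_j=\F_{t_j-L}$ and $\E_j=\E(\cdot\mid\cH_j)$. By the spacing of the dates, $(X_k,D_k)$ is $\cH_j$-measurable for $k<j$. We use regular conditional distributions throughout.

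Let $\mathsf H(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$. Let $\kl(a,b)$ be the Kullback--Leibler divergence between Bernoulli laws. We use the elementary relations
\begin{equation}\label{eq:elem}
\begin{gathered}
(a-b)^2\le\big(\sqrt{a(1-b)}-\sqrt{b(1-a)}\big)^2=1-\{1-\mathsf H(a,b)\}^2\le2\mathsf H(a,b),\\
\kl(a,b)\le\frac{(a-b)^2}{b(1-b)}.
\end{gathered}
\end{equation}
Define
\[
\Delta_j(f)=f(X_j)-f_0(X_j),\qquad \Gamma_j(f)=\Psi_j(f)-\Psi_j(f_0),\qquad \rho_j(f)=\E_j\mathsf H(f(X_j),f_0(X_j)).
\]
Let $r_j(f)=\mathcal L_j(f)/\mathcal L_j(f_0)$, whose denominator is almost surely positive. By \eqref{eq:model},
\begin{equation}\label{eq:aff}
\E\big[\{r_{j+1}(f)/r_j(f)\}^{1/2}\mid\F_{t_j}\big]=1-\mathsf H(f(X_j),f_0(X_j)).
\end{equation}

\subsection{A general bound}

\begin{lem}\label{le:gen}
Let each $\Psi_j$ be $\F_{t_j}$-measurable, with $|\Psi_j|\le K$ on the candidates and at $f_0$. Suppose that for $j>n_0$, every candidate $f$, and every $\cH_j$-measurable finite signed measure $\kappa$ on the candidates,
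\begin{align}
\E_j\int\Gamma_j\,d\kappa&\le K\,\E_j\Big|\int\Delta_j\,d\kappa\Big|+K\int\rho_j\,d|\kappa|,\label{eq:R1}\\
\E_j\Gamma_j(f)^2&\le K^2\rho_j(f).\label{eq:R2}
\end{align}
Let $R=\widehat\Psi-n^{-1}\sum_{j>n_0}\Psi_j(f_0)$ and $\mathcal I=\E_1\int r_{n_0+1}^{1/2}d\Pi$. Then $|\widehat\Psi|\le3K$. For every $\cH_1$-measurable probability measure $\nu\ll\Pi$,
\[
|\E_1R|+\E_1R^2\le C\,\mathcal C(\nu)/n,
\]
where $C$ depends only on $K$, and
\begin{align*}
\mathcal C(\nu)={}&1+\{\log\mathcal I+\KL(\nu\|\Pi)\}_++\sum_{j=1}^{n_0+n}\E_1\int\kl(f_0(X_j),f(X_j))\,d\nu\\
&+\sum_{j>n_0}\E_1\Big(\Big|\int\Gamma_jd\nu\Big|+\Big|\int\Delta_jd\nu\Big|\Big).
\end{align*}
\end{lem}

\begin{proof}
We have $|w_j|\le K$ and $|m_j|\le2K$. Hence $|\widehat\Psi|\le3K$ and $|e_j|\le4K$.

\emph{Step 1: a supermartingale.} Let $\Phi_j=\int r_j^{1/2}\cosh(\lambda S_j)\,d\Pi$. By \eqref{eq:aff} and the definition of $\mu_j$,
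\[
\E(\Phi_{j+1}\mid\F_{t_j})=\Phi_j\int\{1-\mathsf H(f(X_j),f_0(X_j))\}\,e^{\lambda se_j(f)}\,d\mu_j.
\]
For $|z|\le1/2$ and $H\ge0$, we have $(1-H)e^z\le1+z+z^2-H/2$. The measure $\mu_j$ is $\cH_j$-measurable. With $\bar\rho=\int\rho_jd\mu_j$, it follows that
\begin{equation}\label{eq:drift}
\E_j\Phi_{j+1}/\Phi_j\le1+\lambda\E_j\int se_j\,d\mu_j+\lambda^2\E_j\int e_j^2\,d\mu_j-\bar\rho/2.
\end{equation}

Let $\bar s=\int s\,d\mu_j$ and $\kappa(df)=\sum_s(s-\bar s)\mu_j(df,s)$. This measure has total mass zero, and $\int\rho_jd|\kappa|\le2\bar\rho$. Since $e_j$ has mean zero under $\mu_j$, the choice of $w_j$ gives
\[
\int se_j\,d\mu_j=\int\Gamma_j\,d\kappa-K\Big|\int\Delta_j\,d\kappa\Big|.
\]
By \eqref{eq:R1}, the conditional mean of this quantity is at most $2K\bar\rho$.

Next, $\int e_j^2d\mu_j$ is the variance of $\Gamma_j-w_j\Delta_j$ under $\mu_j$. It is therefore at most $\int(2\Gamma_j^2+2K^2\Delta_j^2)d\mu_j$. By \eqref{eq:R2} and \eqref{eq:elem}, its conditional mean is at most $6K^2\bar\rho$.

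The right side of \eqref{eq:drift} is thus at most $1+(\frac14+\frac6{64}-\frac12)\bar\rho\le1$. Write $\Phi$, $r$ and $S$ for the terminal values, with index $n_0+n+1$. We obtain $\E_1\Phi\le\E_1\Phi_{n_0+1}=\mathcal I$.

\emph{Step 2: the accumulated bias.} Assume $\mathcal C(\nu)<\infty$. Jensen's inequality under $\nu$ gives
\[
\log\Phi\ge-\KL(\nu\|\Pi)+\int\big(\tfrac12\log r+\lambda|S|-\log2\big)d\nu.
\]
Also $\E_1\log\Phi\le\log\mathcal I$ and $\E_1\log r(f)=-\sum_j\E_1\kl(f_0(X_j),f(X_j))$. Hence $\lambda\E_1\int|S|d\nu\le\mathcal C(\nu)$. The identity
\[
S(f_0)=\int S\,d\nu-\sum_{j>n_0}\int(\Gamma_j-w_j\Delta_j)\,d\nu
\]
now gives $\E_1|S(f_0)|\le C\,\mathcal C(\nu)$.

\emph{Step 3: conclusion.} By the definition of $e_j$,
\[
nR=\sum_{j>n_0}w_j\{D_j-f_0(X_j)\}-S(f_0).
\]
The sum is a martingale, with mean zero and second moment at most $K^2n$. Finally, $S(f_0)^2\le4Kn|S(f_0)|$. Step 2 completes the proof.
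\end{proof}

\subsection{Unrestricted intercepts}

\begin{lem}\label{le:E}
Let Assumption \ref{as:E} hold. Let $\vh(0),\vh(1)\in\mathcal X_i$ and $\chi:(0,1)\to[-1,2]$ be $\cH_1$-measurable, and put $\vh(u)=(1-u)\vh(0)+u\vh(1)$. Run Algorithm \ref{alg} with the prior of Cases A and B, with $n_0=n\ge1$, and with
\[
\Psi_j(f)=\Psi(f)=f(\vh(1))-\int_0^1\chi(u)\frac d{du}f(\vh(u))\,du.
\]
If $K\ge K_0$, then $|\E_1R|+\E_1R^2\le C/n$.
\end{lem}

\begin{proof}
Since $u\mapsto f_\xi(\vh(u))$ is monotone, $|\Psi|\le3$. Let $V=\Lambda(1-\Lambda)$. Assumption \ref{as:E}(i) gives $cV\le\dot\Lambda\le CV$ and $|\ddot\Lambda|+|\dddot\Lambda|\le CV$. It also shows that a bounded shift of the argument changes $\Lambda$, $1-\Lambda$ and $V$ by bounded factors. For $u\ge u'$, the odds at $u'$ are at most $e^{-c(u-u')}$ times the odds at $u$. With \eqref{eq:elem}, this yields
\begin{equation}\label{eq:link}
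\begin{gathered}
\mathsf H(\Lambda(u),\Lambda(u'))\ge c\,\Lambda(u)\{1-\Lambda(u')\}\min\{1,(u-u')^2\},\\
\Lambda(u)-\Lambda(u')\le\Lambda(u)\{1-\Lambda(u')\}.
\end{gathered}
\end{equation}
Both bounds remain valid when one argument is infinite.

Write $\xi_0=-\vbeta(y)$, with intercept $\alpha_0$. Put $p=\Lambda(\alpha)$, $p_0=\Lambda(\alpha_0)$, $V_0=p_0(1-p_0)$ and
\[
\omega=\max(p,p_0)\{1-\min(p,p_0)\}\ \ge\ \max\{V(\alpha),V_0\}.
\]
Assumption \ref{as:E}(ii) and (iv) imply that $\mathcal X_i$ is bounded. So a constant $A$ bounds the contribution of the slopes to the index. This holds for $\xi_0$ and all candidates, at all $X_j$ and all $\vh(u)$. Call $\xi$ \emph{near} if $|\alpha-\alpha_0|\le2A+1$, and \emph{far} otherwise. If $\alpha_0$ is infinite, every candidate is far.

\emph{Step 1: conditions \eqref{eq:R1} and \eqref{eq:R2}.} For far $\xi$, the candidate and true indices differ by at least one. Also $|df_\xi(\vh(u))/du|\le CV(\alpha)$, and likewise at $\xi_0$. So \eqref{eq:link} gives
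\begin{equation}\label{eq:far}
\rho_j\ge c\omega,\qquad|\Delta_j|+|\Gamma_j|\le C\omega.
\end{equation}

For near $\xi$, let $\delta=\xi-\xi_0$ and $\|\delta\|_j^2=\E_j(X_j'\delta)^2$. By \eqref{eq:link} and Taylor's theorem,
\begin{equation}\label{eq:near1}
\rho_j\ge cV_0\|\delta\|_j^2,\qquad|\Delta_j-\dot\Lambda(X_j'\xi_0)X_j'\delta|\le CV_0(X_j'\delta)^2.
\end{equation}
With $a_k=\vh(k)'\xi$, we have
\[
\Psi(f_\xi)=\Lambda(a_1)-(a_1-a_0)\int_0^1\chi(u)\dot\Lambda(a_0+u(a_1-a_0))\,du.
\]
In the near region, the first and second derivatives of this expression in $(a_0,a_1)$ are bounded by $CV_0$. By Assumption \ref{as:E}(iv), $|\vh(k)'b|\le C\E_j|X_j'b|\le C\|b\|_j$. If $\psi$ is the gradient of $\xi\mapsto\Psi(f_\xi)$ at $\xi_0$, it follows that for all $b$,
\begin{equation}\label{eq:near2}
|\psi'b|\le CV_0\E_j|X_j'b|,\qquad|\Gamma_j-\psi'\delta|\le CV_0\|\delta\|_j^2,\qquad|\Gamma_j|\le CV_0\|\delta\|_j.
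\end{equation}

Since $\omega,V_0\le1$, the bounds \eqref{eq:far}--\eqref{eq:near2} give $\Gamma_j^2\le C\rho_j$ for every candidate. Given $\kappa$, let $\bar\delta=\int_{\rm near}\delta\,d\kappa$. The same bounds and $\dot\Lambda(X_j'\xi_0)\ge cV_0$ give
\begin{align*}
\int\Gamma_jd\kappa&\le\psi'\bar\delta+C\int\rho_jd|\kappa|\le C\,\E_j|\dot\Lambda(X_j'\xi_0)X_j'\bar\delta|+C\int\rho_jd|\kappa|\\
&\le C\,\E_j\Big|\int\Delta_jd\kappa\Big|+C\int\rho_jd|\kappa|.
\end{align*}
The linear terms are absent when $\alpha_0$ is infinite. None of these constants depends on $K$, so both conditions hold for $K\ge K_0$.

\emph{Step 2: a bound on $\mathcal I$.} From now on suppose $p_0\le1/2$, so that $p_0\le2V_0$. The other case is symmetric, with $1-\Lambda$ in place of $\Lambda$. Let $W=\mathrm{Id}+nV_0\Sigma_i$. Iterate \eqref{eq:aff}, using the lower bounds on $\rho_j$ and Assumption \ref{as:E}(iii). This gives
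\[
\mathcal I\le\int_{\rm near}e^{-cnV_0\delta'\Sigma_i\delta}\,d\Pi+\int_0^1e^{-cn\omega}\,dp.
\]
On the near set, $\|\delta\|\le C$ and the prior density is at most $CV_0$. So the first term is at most $CV_0\int_{\R^d}e^{-c\delta'W\delta}d\delta\le CV_0(\det W)^{-1/2}$.

In the second term, $\omega\ge V_0$ for $p<p_0$, and $\omega=p(1-p_0)$ for $p>p_0$. So that term is at most $C(V_0+1/n)e^{-cnV_0}$. Since $\det W\le(1+CnV_0)^d$, we conclude that
\begin{equation}\label{eq:I}
\mathcal I\le C(V_0+1/n)(\det W)^{-1/2}.
\end{equation}

\emph{Step 3: the choice of $\nu$.} By Lemma \ref{le:gen}, it suffices to find $\nu$ with $\mathcal C(\nu)\le C$.

If $nV_0\ge1$, let $\nu$ be uniform on $\{\xi:\delta'W\delta\le1\}$. On this set $\|\delta\|\le1$, so its points are near and the prior density is at least $cV_0$. Hence $\KL(\nu\|\Pi)\le C+\log\{(\det W)^{1/2}/V_0\}$, and \eqref{eq:I} gives $\log\mathcal I+\KL(\nu\|\Pi)\le C$. By symmetry, the linear terms in \eqref{eq:near1} and \eqref{eq:near2} integrate to zero under $\nu$. By \eqref{eq:elem}, $\kl(f_0(X_j),f_\xi(X_j))\le CV_0(X_j'\delta)^2$. Each summand in $\mathcal C(\nu)$ is therefore at most $CV_0\int\delta'\Sigma_i\delta\,d\nu\le C/n$.

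If $nV_0<1$, let $\nu$ be $\Pi$ conditioned on $1/(4n)\le p\le1/(2n)$. Then $\KL(\nu\|\Pi)=\log(4n)$, and $\mathcal I\le C/n$ by \eqref{eq:I}. On the support of $\nu$ we have $c/n\le f(X_j)\le C/n$ and $1-f(X_j)\ge c$. Moreover $f_0(X_j)$, $|\Psi(f)|$ and $|\Psi(f_0)|$ are at most $C/n$. Again each summand is at most $C/n$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:unit}}\label{app:cases}

Boundedness follows from $|\widehat\Psi|\le3K$. For $T\ge T_0$, all the dates required in Section \ref{sec:est} are available, and $n_k\ge cT/k^2$.

\emph{Case A.} If $t\le T/2$, then $\vh_{it}$ is $\cH_1$-measurable. Apply Lemma \ref{le:E} with $\vh(0)=\vh(1)=\vh_{it}$.

If $t>T/2$, let $R(\vh)$ be the error of the algorithm run with $\Psi(f)=f(\vh)$. The function $R(\cdot)$ is bounded and $\F_{\lfloor T/4\rfloor}$-measurable. For fixed $\vh$, Lemma \ref{le:E} gives
\[
|\E(R(\vh)\mid\F_0)|+\E(R(\vh)^2\mid\F_0)\le C/T\qquad\text{on }\{\vh\in\mathcal X_i\}.
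\]
Integrate over $\vh$ against the law of $\vh_{it}$ given $\F_0$, and take expectations. By \eqref{eq:mix}, replacing this law by the law given $\F_{\lfloor T/4\rfloor}$ changes the first two moments of $R$ by at most $C/T$. After this replacement they are the moments of $R(\vh_{it})$.

\emph{Case B.} For bounded measurable $F$, define
\[
(\mathcal KF)(y)=\phi_y(1)+(\mathcal AF)(y),\qquad(\mathcal AF)(y)=-\int_0^1F(\varphi^{-1}(u))\dot\phi_y(u)\,du.
\]
If $Z$ has distribution function $F$, then $\Pr(\varphi(Z)\le u)=F(\varphi^{-1}(u))$. Integration by parts gives $(\mathcal KF)(y)=\int\phi_y(\varphi(z))\,dF(z)$. So $\mathcal K$ is the transition operator.

The function $\phi_y$ is monotone. Either it is constant, or its log-odds at $0$ and $1$ differ by at most $C$. Hence
\[
\int_0^1|\dot\phi_y|=|\phi_y(1)-\phi_y(0)|\le\varrho:=1-e^{-C}<1.
\]
Thus $\mathcal K$ is a contraction on the set of distribution functions, which is complete under $\|\cdot\|_\infty$. It has a unique fixed point $F_{i,\infty}$.

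If $F$ takes values in $[0,1]$, then $(\mathcal KF)(y)$ lies between $\phi_y(0)$ and $\phi_y(1)$. By the contraction property, if $F$ takes values in $[-1,2]$, then $\mathcal KF$ takes values in $[-\varrho,1+\varrho]$.

The function $\widehat F_{k+1}$ is measurable with respect to the $\sigma$-field $\cH_1$ of block $k$. At $f_0$, the functional \eqref{eq:statfun} equals $(\mathcal K\widehat F_{k+1})(y)$. So Lemma \ref{le:E} applies to the unclipped error $R$ of block $k$. Let $\varepsilon_k=\widehat F_k-\mathcal K\widehat F_{k+1}$. Clipping occurs only if $|R|\ge1-\varrho$. Hence $|\varepsilon_k(y)|\le|R|$ and $|\varepsilon_k(y)-R|\le R^2/(1-\varrho)$. It follows that
\[
|\E(\varepsilon_k(y)\mid\F_0)|+\E(\varepsilon_k(y)^2\mid\F_0)\le Ck^2/T\qquad\text{for every }y.
\]
The recursion $\widehat F_k-F_{i,\infty}=\varepsilon_k+\mathcal A(\widehat F_{k+1}-F_{i,\infty})$ gives
\[
\widehat F_1-F_{i,\infty}=\sum_{k=1}^J\mathcal A^{k-1}\varepsilon_k-\mathcal A^JF_{i,\infty}.
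\]
The operator $\mathcal A^{k-1}$ integrates against an $\F_0$-measurable signed measure of total variation at most $\varrho^{k-1}$. Condition on $\F_0$. By Fubini's theorem, the bias is at most $C\sum_k\varrho^{k-1}k^2/T+\varrho^J\le C/T$. By Minkowski's inequality, the root mean squared error is at most $C\sum_k\varrho^{k-1}k/\sqrt T+\varrho^J\le C/\sqrt T$.

\emph{Case C.} Apply Assumption \ref{as:O}(i) to the $\cH_j$-measurable functions $|\int(f-f_0)d\kappa|$ and $(f-f_0)^2$. With \eqref{eq:elem}, this gives \eqref{eq:R1} and \eqref{eq:R2} for $K\ge K_0$.

For $u\in(0,1)$, $f_\xi(\vx)\ge u$ if and only if $\vx'\xi\ge\Lambda^{-1}(u)$. So the sets $\{(\vx,u):f_\xi(\vx)\ge u\}$ have VC dimension at most $d+2$. The $L^1(Q)$ distance between two functions equals the $Q\times\mathrm{Leb}$ measure of the symmetric difference of their sets. A class of sets of VC dimension $D$ has an $\epsilon$-net of size at most $(C/\epsilon)^{CD}$ under any probability measure \cite[Theorem 2.6.4]{VW}. Hence the logarithm of the size of our net is at most $Cd\log T$.

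Let $\tilde f$ be the element of the net closest to $f_0$. It is $\F_0$-measurable. Splitting on whether $p_{it_j}(X_j)\le T^{C_0}$ gives $\E|\tilde f(X_j)-f_0(X_j)|\le2T^{-2}$. Let $\nu$ be the point mass at $f=T^{-1}+(1-2/T)\tilde f$. Then $|f-f_0|\le|\tilde f-f_0|+1/T$ and $f(1-f)\ge1/(2T)$. So $\E|\Delta_j(f)|\le C/T$, and $\E|\Gamma_j(f)|\le C/T$ by overlap. By \eqref{eq:elem},
\[
\E\,\kl(f_0(X_j),f(X_j))\le4T(2T^{-2}+T^{-2})=12/T.
\]
Since $\mathcal I=1$, we get $\E\,\mathcal C(\nu)\le Cd\log T$. Lemma \ref{le:gen} gives \eqref{eq:unit} for each residue class. Convexity gives it for their weighted average. \qed

\section{A high-level uniform result}

\begin{prop}\label{pr:unif}
Suppose that $\vt_i$ is a distribution function and $\|\widehat\vt_i\|_\infty\le C$. Suppose that $\widehat\vt_i(y)$ depends on $y$ only through $(1\{y_{it}\le y\})_{t\le T}$, and that \eqref{eq:unit} holds for $y\in\Y$. Then, with probability at least $1-1/N$,
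\[
\sup_\Y|\widehat\vt-\widetilde\vt|+\sup_\Y|\widehat\vt^*-\widetilde\vt^*|\le C(b_T+\ell/N).
\]
\end{prop}

\begin{proof}
Let $\bar F(y)=\frac12\{\vt(y)+T^{-1}\sum_t\Pr(y_{it}\le y)\}$. Cut $\R$ at the quantiles of $\bar F$ of orders $k/(NT)$, $0<k<NT$. The cut points and the remaining open intervals form at most $2NT$ cells. Each open cell has $\bar F$-mass at most $1/(NT)$. For an open cell $I$, let
\[
U_{iI}=1\{y_{it}\in I\text{ for some }t\}+\int_Id\vt_i,
\]
and let $U_{iI}=0$ for a singleton. Then $0\le U_{iI}\le2$ and $\E U_{iI}\le4/N$. Both $\widehat\vt_i$ and $\vt_i$ oscillate by at most $CU_{iI}$ on $I$. Choose a point $y_I\in I\cap\Y$ in every cell that meets $\Y$.

For i.i.d.\ $Z_i$ with $|Z_i|\le C$, Bernstein's inequality gives, with probability at least $1-(NT)^{-10}$,
\begin{equation}\label{eq:bern}
\Big|\frac1N\sum_iZ_i-\E Z_i\Big|\le C\Big(\sqrt{\E Z_i^2\,\ell/N}+\ell/N\Big)\le C(\E Z_i^2+\ell/N).
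\end{equation}
Apply this to $R_i(y_I)$, $R_i(y_I)^2$ and $U_{iI}$. For all cells, it gives
\begin{equation}\label{eq:cells}
\Big|\frac1N\sum_iR_i(y_I)\Big|+\frac1N\sum_iR_i(y_I)^2\le C(b_T+\ell/N),\qquad\frac1N\sum_iU_{iI}\le C\ell/N.
\end{equation}
On this event, apply \eqref{eq:bern} conditionally on the data. The resampled averages of $R_i(y_I)$ and $U_{iI}$ then obey bounds of the same order. The total failure probability is at most $10(NT)^{-9}\le1/N$. The oscillation bound extends the result from the points $y_I$ to $\Y$.
\end{proof}

\begin{lem}\label{le:oracle}
Uniformly over all laws $P$ of the random distribution function $\vt_i$,
\[
d_{BL}\big(\sqrt N(\widetilde\vt-\vt),\G\big)\to0,\qquad d^*_{BL}\big(\sqrt N(\widetilde\vt^*-\widetilde\vt),\G\big)\to_P0.
\]
Both processes are asymptotically equicontinuous with respect to $|\vt(y)-\vt(y')|$.
\end{lem}

\begin{proof}
Write $\G_P$ for $\G$. The evaluation maps $F\mapsto F(y)$ form a class bounded by one. Right continuity reduces all suprema to countable ones. Monotonicity gives
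\begin{equation}\label{eq:mono}
\E\{\vt_i(y)-\vt_i(y')\}^2\le|\vt(y)-\vt(y')|.
\end{equation}
So the $L^2(P)$ covering numbers are at most $C/\epsilon^2$ for every $P$. A bounded, suitably measurable class with a finite uniform entropy integral is Donsker and pre-Gaussian uniformly in $P$ \cite[Theorems 2.8.2 and 2.8.3]{VW}. That is, the $d_{BL}$ distance from its empirical process to $\G_P$ tends to zero uniformly in $P$. Moreover, $\G_P$ is equicontinuous and the empirical process is asymptotically equicontinuous, in the standard deviation semimetric and uniformly in $P$. This proves the claims for $\widetilde\vt$.

Applied to the empirical law $P_N$, the same result shows that the bootstrap process is close to $\G_{P_N}$. It remains to compare $\G_{P_N}$ with $\G_P$. Divide $\R$ into at most $C/\epsilon$ cells on which $\vt$ varies by at most $\epsilon$. Since $\|\widetilde\vt-\vt\|_\infty\to_P0$, $\widetilde\vt$ varies by at most $2\epsilon$ on each cell, with probability tending to one. By \eqref{eq:mono} and equicontinuity, both Gaussian processes are close to their discretizations on these cells when $\epsilon$ is small. The covariance matrices of the two discretizations differ by $O_P(N^{-1/2})$. Let $N\to\infty$ and then $\epsilon\to0$. Asymptotic equicontinuity of the bootstrap process follows from its closeness to $\G_P$.
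\end{proof}

\section{Proof of Theorems \ref{th:main}--\ref{th:boot}}

\subsection{Proof of Theorem \ref{th:main}}

Part (i) follows from Propositions \ref{pr:unit} and \ref{pr:unif} with $\Y=\R$. Under the conditions of part (ii), the bound in part (i) is $o(N^{-1/2})$. Lemma \ref{le:oracle} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:qe}}

Fix one target, and let $Z=\sqrt N(\widehat\vt-\vt)$. By Theorem \ref{th:main}(i) and Lemma \ref{le:oracle}, $\|Z\|_\infty=O_P(1)$ and $Z$ is asymptotically equicontinuous. Fix $M$. On the event $\|Z\|_\infty<cM$, for large $N$, the lower bound on the density implies $\widehat\vt(y)<\tau$ for $y\le q_\tau-M/\sqrt N$, and $\widehat\vt(q_\tau+M/\sqrt N)>\tau$. The density is also bounded above near the quantiles, since it is Lipschitz and integrates to at most one. So, uniformly over $|u|\le M$ and $\tau\in\mathcal T$,
\[
\sqrt N\{\widehat\vt(q_\tau+u/\sqrt N)-\tau\}=Z(q_\tau)+u\,\dot\vt(q_\tau)+o_P(1).
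\]
As $M$ is arbitrary, $\sqrt N\{q(\widehat\vt,\tau)-q_\tau\}=-Z(q_\tau)/\dot\vt(q_\tau)+o_P(1)$. Replace $\widehat\vt$ by $\widetilde\vt$ in $Z$, and subtract the expansions for the two targets. The same argument applies to $\sqrt N(\widehat\vt^*-\vt)$. \qed

\subsection{Proof of Theorem \ref{th:boot}}

(i) Let $H(x)=\Pr(\|\G\|_\infty\le x)$. By Theorem \ref{th:main}(ii), it suffices to show that $H$ is equicontinuous over the DGPs.

Fix $x_0>0$. By the proof of Lemma \ref{le:oracle}, a discretization of $\G$ at $k\le k(x_0)$ points is within $x_0/2$ of $\G$ with probability at least $1/2$. Under a centered Gaussian law, a symmetric convex set and a symmetric slab are positively correlated \cite{Kh,Sid}. Applying this $k$ times gives
\[
H(x_0)\ge\tfrac12\Pr(|\mathcal N(0,1)|\le x_0/2)^{k(x_0)}.
\]
The function $H$ is log-concave, because Gaussian measures are \cite{Pr}. So $\log H$, and hence $H$, is Lipschitz on $[2x_0,\infty)$ with constant $|\log H(x_0)|/x_0$. The variance condition gives $H(2x_0)\le Cx_0$. Since $x_0$ is arbitrary, equicontinuity follows.

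(ii) Let $\underline\sigma=\inf_\Y\sigma$. Use the cells and the points $y_I$ of Proposition \ref{pr:unif}. The variables $Z_{iI}=\{\widehat\vt_i(y_I)-\E\widehat\vt_i(y_I)\}/\sigma(y_I)$ have mean zero and variance one. They are bounded by $B_N=C/\underline\sigma$.

We use the following facts \cite[Theorems 3.1 and 3.3, Proposition 3.1]{CCKK}, which derive from \cite{CCKK22} and Nazarov's inequality. For $N$ i.i.d.\ vectors with $p$ such coordinates, let $\delta_N=\{B_N^2\log^5(pN)/N\}^{1/4}$. Over rectangles, the law of the normalized sum is within $C\delta_N$ of the Gaussian law with the same covariance. The same holds for its empirical bootstrap law, with probability at least $1-C\delta_N$. The Gaussian maximum absolute value puts mass at most $C\epsilon\sqrt{\log(2p)}$ on any interval of length $\epsilon$.

Here $p\le2NT$, so $\delta_N\to0$. Let $M_0=\max_I|N^{-1/2}\sum_iZ_{iI}|$, and let $M_0^*$ be its bootstrap version. Both are $O_P(\sqrt\ell)$.

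Let $\eta=\sqrt{\ell/N}/\underline\sigma$. By \eqref{eq:cells} and its resampled version, $\widehat\vt$, $\widehat\vt^*$, $\vt$ and $\widehat\sigma^2$ oscillate by at most $C\ell/N$ on each cell. By \eqref{eq:bern}, $|\widehat\sigma^2(y_I)/\sigma^2(y_I)-1|\le C\eta$ for all $I$. These statements hold with probability tending to one. Let
\[
M=\sup_\Y\sqrt N|\widehat\vt-\vt|/\widehat\sigma,\qquad M^*=\sup_\Y\sqrt N|\widehat\vt^*-\widehat\vt|/\widehat\sigma.
\]
Since $|\E\widehat\vt-\vt|\le Cb_T$, we obtain
\[
|M-M_0|+|M^*-M_0^*|=O_P\big(\eta\sqrt\ell+\sqrt N(b_T+\ell/N)/\underline\sigma\big)=o_P(\ell^{-1/2}).
\]
By anti-concentration, the distribution function of $M$ and the conditional distribution function of $M^*$ are both uniformly close to that of the Gaussian maximum. The latter is continuous, so the coverage tends to $1-a$. \qed

\section{Proof of Theorem \ref{th:lower}}

Outcomes take values in $\{0,1\}$, so the intercept is infinite for $y\notin[0,1)$.

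\subsection{Part (i)}

Let $m=d-2$ and $\vx_t=(1,y_{t-1},\vv_t')'$, with $y_0=0$ and $\varphi$ the uniform distribution function on $[0,1]$. Define a baseline law as follows. The vector $\gamma$ is uniform on $\{-1,1\}^m$. Independently, $\vv_t$ and $\tilde\vv_t$, $t\le T$, are i.i.d. Each equals the unit vector $\boldsymbol e_k$ with probability $1/T$ for $k\le m$, and equals zero otherwise. Given all these variables, the outcomes are independent with $\Pr(y_t=0)=\Lambda(\gamma'\vv_t)$. The $\sigma$-field $\F_t$ is generated by $\gamma$, $(\vv_s,\tilde\vv_s)_{s\le t}$ and $(y_s)_{s<t}$. Everything except $\gamma$ is observed.

Let $Z_k=1\{\vv_t\ne\boldsymbol e_k\text{ for all }t\le T\}$. Let $P^\pm$ have density
\[
\prod_{k\le m}(1\pm\gamma_kZ_k/2)
\]
with respect to the baseline. Given the observed data, the signs $\gamma_k$ with $Z_k=1$ are independent and uniform under the baseline. So the density has conditional mean one, and $P^+$ and $P^-$ give the data the same distribution. The density does not involve the outcomes, so \eqref{eq:model} holds under both laws. Finally,
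\[
\E^\pm\gamma_k=\pm\tfrac12(1-1/T)^T,\qquad(1-1/T)^T\ge1/4.
\]

Changing $\vv_t$ from zero to $\boldsymbol e_k$ multiplies the density by a factor in $[2/3,2]$. Given $\F_{t-1}$, the odds of $\vv_t=\boldsymbol e_k$ against $\vv_t=0$ therefore lie between $2/\{3(T-m)\}$ and $2/(T-m)$. Since $m\le T/4$,
\[
P^\pm(\vv_t=0\mid\F_{t-1})\ge\frac35,\qquad\frac2{5T}\le P^\pm(\vv_t=\boldsymbol e_k\mid\F_{t-1})\le\frac8{3T}.
\]
For $t\ge2$, the variables $y_{t-1}$, $\vv_t$ and $\tilde\vv_t$ are independent given $\F_{t-1}$. Each value of $y_{t-1}$ has conditional probability at least $\Lambda(-1)$.

In Case C, take $\vh_t=(1,y_{t-1},\tilde\vv_t')'$. Overlap holds with constant $5/2$. Let $Q$ make $y_{t-1}$ uniform and give $\vv_t$ its baseline law, independently. The densities are then at most $6$. The two values of $\bar G(0)$ differ by $(m/T)(1-1/T)^T\{\Lambda(1)-\frac12\}\ge cd/T$.

In Cases A and B, $m=1$. Let $\vh(u)=(1,u,1/T)'$ and $\mathcal X_i=\{\vh(0),\vh(1)\}$. Take $\vh_{it}=\vh(0)$ and $\vv_i=1/T$, so that \eqref{eq:mix} is trivial. The two support points of $\vx_t$ with $\vv_t=0$ have conditional probabilities of order one. The other two have conditional probabilities of order $1/T$. This gives Assumption \ref{as:E}(iii). It also gives
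\[
\E(|\vx_t'b|\mid\F_{t-1})\ge c(|b_1|+|b_2|+|b_3|/T),
\]
and hence part (iv). In both cases $\vt_i(0)=\Lambda(\gamma/T)$. The two values of $\vt(0)$ differ by $(1-1/T)^T\{\Lambda(1/T)-\frac12\}\ge c/T$.

To make the variance nondegenerate, let each unit belong to a second type with probability $1/2$, and include the type in $\F_0$. The second type has the baseline $(\vv_t,\tilde\vv_t)$ and $\Pr(y_t=0\mid\F_t)=\Lambda(1)$. The assumptions and the equality of the data distributions persist. The gap is halved, and $\Var(\vt_i(0))\ge c$.

For any estimator, the laws of its normalized error at $y=0$ under the two DGPs differ by a shift of at least $cd\sqrt N/T$. Both can approach centered normal laws of bounded variance only if this shift tends to zero. \qed

\subsection{Part (ii)}

Let $\vx_t=(1,v_t)'$, where the $v_t$ are fair coins with values in $\{0,1\}$, and let $\vh_t=(1,2)'$. A unit of type $(p,z)$, with $p\in[0,1/4]$ and $z\in\{0,\pm1/2\}$, has
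\[
\Pr(y_t=0\mid\F_t)=p(1+zv_t).
\]
This is a logit model with a bounded slope. The odds at $\vh_t$ equal the squared odds at $v=1$ divided by the odds at $v=0$. Hence $\vt_i(0)=p(1+z)^2+O(p^2)$.

Let $k=\lceil2\log_2N\rceil$ and $M=k/(20T)$. For polynomials $\pi$ of degree at most $k$, the Markov brothers' inequality gives $|\dot\pi(0)|\le(2k^2/M)\sup_{[0,M]}|\pi|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\kappa$ on $[0,M]$, of total variation at most one, such that
\[
\int\pi\,d\kappa=M\dot\pi(0)/(2k^2)\qquad\text{for all such }\pi.
\]
In both DGPs, draw $p$ from $|\kappa|$, and place any remaining mass at $p=0$. In the first DGP, $z$ is uniform on $\{\pm1/2\}$ on the positive part of $\kappa$, and $z=0$ on the negative part. In the second, the two parts are exchanged. For any function $u(p,z)$, the two means differ by $\int\tilde u\,d\kappa$, where
\[
\tilde u(p)=\tfrac12\{u(p,\tfrac12)+u(p,-\tfrac12)\}-u(p,0).
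\]

For $u=\vt_i(0)$, we have $\tilde u(p)=p/4+O(p^2)$. The gap is $M/(8k^2)+O(M^2)$. This is at least $c/(T\log N)$ when $\log^3N\le cT$.

Now fix the covariates, and let $u$ be the probability of one outcome path. It is a polynomial in $p$. Its coefficients of $p^0$ and $p^1$ are affine in $z$, so they cancel in $\tilde u$. The terms of degrees $2,\dots,k$ integrate to zero against $\kappa$. Summed over all paths, the absolute values of the coefficients of $p^j$ in $u$ are at most $\binom Tj3^j$. The total variation distance for one unit is therefore at most
\[
\sum_{j>k}\frac{(3TM)^j}{j!}\le\sum_{j>k}\Big(\frac{3e}{20}\Big)^j\le2^{-k}\le N^{-2}.
\]
For $N$ independent units it is at most $1/N$. \qed

\end{document}
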